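\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{An Optimal Online Algorithm for Speed Scaling with Sleep State
when $\alpha\ge 2.5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the online preemptive scheduling of jobs with deadlines on one
processor that draws power $s^\alpha+g$ at any speed $s\ge0$, draws no power
while asleep, and pays a fixed amount of energy to wake up. The known
competitive ratios for energy are $\max\{4,\alpha^\alpha\}$ and
$\max\{4,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$. For every $\alpha>1$, we give a
deterministic algorithm with ratio $\max\{2.03,\Gamma(\alpha)\}$, where
$\Gamma(\alpha)=\min_{\ell>0}(e^{(\alpha-1)\ell}-1)/((\alpha-1)\ell^\alpha)$.
For $\alpha\ge2.5$, we prove that this ratio is exactly optimal, even among
randomized algorithms. In particular, the optimal ratio for $\alpha=3$ is
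$2.814\ldots$, where the previous upper bound was about $20.52$. For
$1<\alpha<2.5$, our ratio is within $1.5\%$ of the best deterministic ratio,
which we show to be strictly greater than $2$.

\medskip
\noindent\textbf{Keywords:} Speed scaling, sleep state, deadline scheduling,
competitive analysis
\end{abstract}

\section{Introduction}

A processor can save energy by running slowly or by switching itself off. The
two methods compete, since slow execution leaves less time for sleep. A
scheduler that does not know the future has to balance them while still meeting
every deadline.

The basic model is due to Yao, Demers and Shenker \cite{yao}. There are jobs
$J_1,\dots,J_n$, and $J_j$ requires a volume $w_j>0$ of work between its
release time $r_j\ge0$ and its deadline $d_j>r_j$. Jobs may be preempted. The
processor may use any speed $s\ge0$, at power $s^\alpha$ for a constant
$\alpha>1$; the usual cube-root rule is the case $\alpha=3$. An online
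algorithm learns of a job, with its volume and deadline, at its release time.
It is $c$-competitive if it meets all deadlines and uses at most $c$ times the
minimum possible energy on every input. For a randomized algorithm we take the
expected energy, on an input fixed in advance.

Yao et al.\ gave the optimal offline algorithm YDS and proposed the online
algorithms Average Rate and Optimal Available (OA). Bansal, Kimbrel and Pruhs
\cite{bkp} showed that OA has ratio $\alpha^\alpha$, and gave an algorithm with
ratio $2(\alpha/(\alpha-1))^\alpha e^\alpha$. Bansal, Chan, Katz and Pruhs
\cite{qoa} introduced qOA, whose guarantee is about $6.7$ for $\alpha=3$, and
proved a deterministic lower bound of $e^{\alpha-1}/\alpha$.

\subsection{Our contribution}

We work in the model with a sleep state introduced by Irani, Shukla and Gupta
\cite{irani}. An active processor draws power $P(s)=s^\alpha+g$, where $g>0$,
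and a sleeping one draws none and does no work. The processor is initially
asleep, and each wake-up costs $L>0$. Irani et al.\ gave the first
constant-competitive algorithm. Han et al.\ \cite{han} proved the ratio
$\max\{4,\alpha^\alpha+2\}$ for their algorithm SOA, and Nguyen \cite{nguyen}
sharpened this to $\max\{4,\alpha^\alpha\}$. The work closest to ours is that
of Kumar and Shannigrahi \cite{ks}, whose algorithm SqOA has ratio
$\max\{4,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$. The ski-rental problem gives a
deterministic lower bound of $2$ (see \cite{karlin}).

We determine the optimal ratio for all $\alpha\ge2.5$. Let $\lambda$ be the
unique positive solution of
\begin{equation}\label{eq:lambda}
(\alpha-1)\lambda=\alpha\bigl(1-e^{-(\alpha-1)\lambda}\bigr),
\end{equation}
and put
\begin{equation}\label{eq:gamma}
\Gamma=\Gamma(\alpha)
=\min_{\ell>0}\frac{e^{(\alpha-1)\ell}-1}{(\alpha-1)\ell^\alpha}
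=\frac1\alpha\Bigl(\frac{e^\lambda}{\lambda}\Bigr)^{\alpha-1}.
\end{equation}
Differentiation shows that the minimum is attained at $\ell=\lambda$, and
(\ref{eq:lambda}) then gives the last equality. Our algorithm is called SLE,
for Sleep-aware Layered Earliest-deadline-first.

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $g>0$ and $L>0$.
\begin{enumerate}
\item[(a)] The deterministic algorithm SLE is
$\max\{2.03,\Gamma(\alpha)\}$-competitive. This ratio equals $\Gamma(\alpha)$
for $\alpha\ge2.5$.
\item[(b)] No online algorithm, deterministic or randomized, has a ratio below
$\Gamma(\alpha)$.
\item[(c)] There is an $\varepsilon(\alpha)>0$ such that no deterministic
online algorithm has a ratio below $2+\varepsilon(\alpha)$.
\end{enumerate}
Thus SLE is optimal for $\alpha\ge2.5$, and it is within a factor $1.015$ of
the best deterministic ratio for every $\alpha>1$.
\end{theorem}

The proof of (b) also applies when $g=L=0$. So for $\alpha\ge2.5$, static power
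and wake-up costs do not increase the competitive ratio of speed scaling at
all. Some rounded values follow.

\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccc}
\hline
$\alpha$ & $2$ & $2.5$ & $3$ & $4$\\
\hline
SOA \cite{han,nguyen} & $4$ & $9.88$ & $27$ & $256$\\
SqOA \cite{ks} & $6.5$ & $11.16$ & $20.52$ & $77.03$\\
SLE & $2.03$ & $2.053$ & $2.814$ & $5.649$\\
Deterministic lower bound & $>2$ & $2.053$ & $2.814$ & $5.649$\\
\hline
\end{tabular}
\end{center}

The analyses in \cite{han,ks} bound the working energy first and then add the
idle and wake-up energy. We avoid this addition by splitting each job into a
base part and an overflow part. The base parts run at one fixed speed, and they
alone determine when the processor sleeps. The overflow parts are spread over a
continuum of simulated machines. The overflow and the waiting periods before
sleep can then be charged to the optimal schedule at disjoint sets of times.

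Several ingredients come from earlier work. Postponing a wake-up until the
pending work becomes urgent goes back to \cite{irani,han}. For power management
on two fixed-speed processors, Chen et al.\ \cite{chen} measure the timeout
from the last wake-up and use the second processor when urgent work appears. In
the same model, Liang, Iwama and Liao \cite{liang} use a timeout longer than
the break-even time $L/g$. SLE uses these ideas too, but unlike these
algorithms it may stop working and go to sleep with unfinished jobs. The
amounts given to the simulated machines are derived from Edmonds' greedy rule
for polymatroids \cite{edmonds}. The proof of (b) uses jobs with a common
deadline, as in \cite{qoa}. The proof of (c) builds on the usual adversary that
releases an urgent job whenever the algorithm falls asleep, as in \cite{chen}.

\section{Algorithm SLE}\label{sec:alg}

We first fix the notation. Jobs are numbered in order of arrival, and
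$I_j=[r_j,d_j)$ is the \emph{window} of $J_j$. Time intervals are half-open,
$|S|$ is the Lebesgue measure of $S$, and $x_+=\max\{x,0\}$. We write $E_a$ for
the energy of the online algorithm and $E_o$ for that of an optimal schedule
OPT. Both include any energy spent after the last deadline.

The critical speed, which minimizes $P(s)/s$, is
$s^*=(g/(\alpha-1))^{1/\alpha}$. After dividing volumes by $s^*$ and energies
by $(s^*)^\alpha$, we may assume that
\[
s^*=1,\qquad g=\alpha-1,\qquad\text{and so}\qquad P(s)\ge\alpha s .
\]

We use the following classical fact \cite{horn,dertouzos}. Given a speed
function $s(t)$, a set of jobs is feasible if and only if, for every interval
$I$, the jobs with windows inside $I$ have total volume at most $\int_I s$. In
that case the earliest deadline first (EDF) policy meets all deadlines. We may
therefore describe an algorithm that shares the processor among several jobs:
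the real processor simulates it and runs EDF at the same total speed.

The parameters of SLE are
\[
c=\max\{2.03,\Gamma\},\qquad \theta=1/\lambda,\qquad \tau=(c-1)L/g .
\]

\paragraph{Base parts.}
On arrival, $J_j$ is split into a \emph{base part} of volume $b_j$ and an
\emph{overflow part} of volume $y_j=w_j-b_j$, both with window $I_j$. Let
$Q(t,d)$ be the volume of base work that has been released by time $t$, is
unfinished at $t$, and has deadline at most $d$. Define the slack
\[
\sigma(t,d)=\theta(d-t)-Q(t,d).
\]
Using the slacks just before $J_j$ is inserted, we set
\begin{equation}\label{eq:admit}
b_j=\min\Bigl\{w_j,\ \min_{d\ge d_j}\sigma(r_j,d)\Bigr\}.
\end{equation}
A time $t$ is \emph{tight for $d$} if $d>t$ and $\sigma(t,d)\le0$ after the
arrivals at $t$ have been handled. It is \emph{tight} if it is tight for some
$d$.

\paragraph{Overflow parts.}
For a finite union $S$ of intervals, possibly empty, let $Y_j(S)$ be the sum of
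$y_i$ over all $i\le j$ with $I_i\subseteq S$. For $v>0$ define
\[
F_j(v)=\max_S\bigl(Y_j(S)-v|S|\bigr),\qquad
h_j(v)=\begin{cases}y_j&\text{if }v<1,\\
F_j(v)-F_{j-1}(v)&\text{if }v\ge1.\end{cases}
\]
The maximum is attained at a union of windows, and $F_0=0$. For each real
$v\ge1$ we simulate a machine of speed $v$, called \emph{layer $v$}, which runs
EDF. When $J_j$ arrives, layer $v$ receives a job with window $I_j$ and volume
\[
p_j(v)=h_j(e^{-\lambda}v)-h_j(v).
\]
Let $B_j(t)$ be the set of layers that are running their copy of $J_j$ at time
$t$. The functions $p_j$ are piecewise linear, so all the sets and functions
below are measurable.

\medskip
After handling the arrivals at the current time $t$, SLE acts as follows.

\medskip\noindent
\textbf{Case I: The processor is asleep.} If $t$ is tight, wake up and proceed
as in Case II.

\medskip\noindent
\textbf{Case II: The processor is active.} If $t$ is not tight and at least
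$\tau$ time has passed since the last wake-up, go to sleep. Otherwise, run the
unfinished base part with the earliest deadline, if there is one, at speed
$\theta$. In addition, run the overflow part of each $J_j$ at speed
$\theta|B_j(t)|$.

\medskip
The first two lemmas show that SLE meets all deadlines.

\begin{lemma}\label{lem:base}
We have $\sigma(t,d)\ge0$ whenever $t\le d$, and every base part meets its
deadline. If $t$ is tight for $d$, then $d$ is the deadline of a job and all
times in $[t,d)$ are tight for $d$. If $y_j>0$, then all times in $I_j$ are
tight.
\end{lemma}

\begin{proof}
Fix $d$. By (\ref{eq:admit}), an arrival neither increases the slack nor makes
it negative. Between arrivals the slack is continuous and nonincreasing. At a
time that is tight for $d$, we have $Q(t,d)>0$ and the processor is active.
Then $Q(t,d)$ decreases at rate $\theta$ and the slack is constant. So the
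slack stays nonnegative, and once it is zero it stays zero until $d$. In
particular $Q(d,d)=0$.

If $t$ were tight for a $d$ that is not a deadline, a slightly smaller $d$
would have negative slack. Finally, if $y_j>0$, then (\ref{eq:admit}) makes
$r_j$ tight for some $d\ge d_j$. \qed
\end{proof}

The tight times thus form a finite union of half-open intervals, and SLE is
active on all of them.

\begin{lemma}\label{lem:layers}
All volumes $p_j(v)$ are nonnegative, every layer meets its deadlines, and SLE
completes every overflow part within its window.
\end{lemma}

\begin{proof}
Clearly $0\le h_j\le y_j$, and $h_j(v)=0$ for large $v$. For an interval $I$,
define $F_j^I$ like $F_j$, but with $S$ restricted to subsets of $I$. We claim
that
\begin{equation}\label{eq:uncross}
F_j^I(v')-F_{j-1}^I(v')\le F_j(v)-F_{j-1}(v)\qquad\text{for }v\le v'.
\end{equation}
Let $S\subseteq I$ attain $F_j^I(v')$ and let $T$ attain $F_{j-1}(v)$. Checking
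one job at a time gives
\[
Y_j(S\cup T)+Y_{j-1}(S\cap T)\ge Y_j(S)+Y_{j-1}(T).
\]
Also $v|S\cup T|+v'|S\cap T|\le v|T|+v'|S|$. Using $S\cup T$ as a candidate for
$F_j(v)$ and $S\cap T$ as a candidate for $F_{j-1}^I(v')$ proves
(\ref{eq:uncross}).

With $I=[0,\infty)$, inequality (\ref{eq:uncross}) shows that $h_j$ is
nonincreasing. Hence $0\le p_j(v)\le y_j-h_j(v)$. Now let $I$ be bounded and
$v'=v\ge1$. Since $F_j^I=F_{j-1}^I$ unless $I_j\subseteq I$, summing
(\ref{eq:uncross}) gives
\[
\sum_{I_j\subseteq I}h_j(v)\ge F_n^I(v)\ge Y_n(I)-v|I|.
\]
Thus $\sum_{I_j\subseteq I}p_j(v)\le v|I|$, and layer $v$ meets its deadlines.

It follows that $B_j(t)$ is empty unless $y_j>0$ and $t\in I_j$. At such times
SLE is active, by Lemma~\ref{lem:base}. Layer $v$ spends time $p_j(v)/v$ on
$J_j$, so the work done on the overflow part is
\[
\theta\int|B_j(t)|\,dt=\theta\int_1^\infty p_j(v)\frac{dv}v
=\theta\int_{e^{-\lambda}}^1h_j(v)\frac{dv}v=\theta\lambda y_j=y_j .
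\]
\qed
\end{proof}

We turn to the energy. Let $A$ and $O$ be the sets of times at which SLE and
OPT are active, and let $N_o$ be the number of wake-ups of OPT. Divide the
speed that OPT gives to $J_j$ between the two parts in the proportion
$b_j:y_j$. This writes the speed of OPT as $x(t)+y(t)$, where $x$ serves the
base parts and $y$ serves the overflow parts. Put
\[
\bar P(s)=\begin{cases}\alpha s&\text{if }s\le1,\\
P(s)&\text{if }s\ge1.\end{cases}
\]
Since $\bar P\le P$ and $\bar P(s)-\alpha s$ is nondecreasing,
\begin{equation}\label{eq:envelope}
\alpha x+\bar P(y)\le P(x+y)\qquad\text{for }x,y\ge0 .
\end{equation}

\begin{lemma}\label{lem:dynamic}
The speed $s_a$ of SLE satisfies
\[
\int s_a^\alpha\,dt\le\theta^{\alpha-1}\int x\,dt+\Gamma\int\bar P(y)\,dt .
\]
\end{lemma}

\begin{proof}
Let $\beta(t)\in\{0,\theta\}$ be the speed that SLE gives to base parts, and
let $B(t)\subseteq[1,\infty)$ be the set of busy layers. Then
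$s_a=\beta+\theta|B|$, and
$\int\beta^\alpha=\theta^{\alpha-1}\sum_jb_j=\theta^{\alpha-1}\int x$. By
convexity, and because $v^{\alpha-1}$ is increasing,
\[
s_a^\alpha-\beta^\alpha\le\theta^\alpha\bigl((1+|B|)^\alpha-1\bigr)
\le\alpha\theta^\alpha\int_Bv^{\alpha-1}\,dv .
\]
Let $h=\sum_jh_j$. Layer $v$ is busy for time $(h(e^{-\lambda}v)-h(v))/v$, and
this expression vanishes for $v<1$. Integrating over time and using
(\ref{eq:gamma}),
\begin{align*}
\int(s_a^\alpha-\beta^\alpha)\,dt
&\le\alpha\theta^\alpha\int_0^\infty v^{\alpha-2}
\bigl(h(e^{-\lambda}v)-h(v)\bigr)\,dv\\
&=\alpha\theta^\alpha\bigl(e^{(\alpha-1)\lambda}-1\bigr)
\int_0^\infty v^{\alpha-2}h(v)\,dv\\
&=\Gamma\alpha(\alpha-1)\int_0^\infty v^{\alpha-2}h(v)\,dv .
\end{align*}
For $v<1$ we have $h(v)=\int y\,dt$. For $v\ge1$ we have
$h(v)=F_n(v)\le\int(y-v)_+\,dt$, because $Y_n(S)\le\int_Sy\,dt$ for every $S$.
The lemma now follows from the identity
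\[
\alpha y+\alpha(\alpha-1)\int_1^\infty v^{\alpha-2}(y-v)_+\,dv=\bar P(y).
\]
\qed
\end{proof}

A wake-up of SLE may be caused by work left over from earlier active periods.
To account for this, we extend the tight intervals backwards. For each deadline
$d$ for which some time is tight, let $[a_d,d)$ be the longest interval ending
at $d$ on which $Q(\cdot,d)>0$. It is closed on the left because $Q(\cdot,d)$
increases only at arrivals. Let $U$ be the union of these intervals. By
Lemma~\ref{lem:base}, $U$ contains all tight times. In particular, it contains
all wake-up times of SLE, and $y(t)=0$ outside $U$.

\begin{lemma}\label{lem:active}
The active time of SLE satisfies
\[
\theta|A\cap U|\le\int_Ux\,dt\qquad\text{and}\qquad
|A\setminus U|\le|O\setminus U|+\tau N_o .
\]
\end{lemma}

\begin{proof}
Let $t\in[a_d,d)$, and consider any base part that is pending at $t$ and has
deadline at most $d$. There is at least one. The function $Q(\cdot,d)$ is
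positive from the release of this part until $t$, so the release is not before
$a_d$. Its window therefore lies in $[a_d,d)$.

It follows that throughout $A\cap U$, SLE runs at speed $\theta$ on base parts
whose windows lie in $U$. OPT must process all these parts within $U$. This
proves the first inequality. It also follows that every maximal interval $C$ of
$U$ contains the window of a job, so OPT is active at some time in $C$.

Let $G_C$ consist of the times of $A$ that lie after $C$ and before the next
maximal interval of $U$, if there is one. The sets $G_C$ partition
$A\setminus U$. There are no wake-ups and no tight times outside $U$, so
$|G_C|\le\tau$ by Case II. The sets $G_C$ that are contained in $O$ have total
length at most $|O\setminus U|$. If $G_C\not\subseteq O$, then OPT is active at
some time in $C$ and asleep at some time in $G_C$. So OPT goes to sleep between
the start of $C$ and the start of the next maximal interval. This can happen
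for at most $N_o$ intervals $C$, which proves the second inequality. \qed
\end{proof}

The next lemma collects the numerical facts that we need.

\begin{lemma}\label{lem:numbers}
Let $\nu=((c-2)/(c-1))^{1/\alpha}$. Then
$\theta^{\alpha-1}\le c\alpha\nu^{\alpha-1}$. Moreover, $\Gamma(\alpha)>2.03$
for $\alpha\ge2.5$.
\end{lemma}

\begin{proof}
The first claim is equivalent to $\nu^\alpha\ge e^{-R}$, where
\[
R=\alpha\ln\lambda+\frac\alpha{\alpha-1}\ln(c\alpha).
\]
Since $\nu^\alpha\ge3/103>e^{-3.54}$, it suffices to show that $R\ge3.54$.

Suppose that $\lambda\ge1.48$, so that $\ln\lambda>0.39$. We have
$\ln(c\alpha)\ge\ln4.06+\ln(\alpha/2)\ge2.4-2/\alpha$. Therefore
\[
\frac{\alpha-1}\alpha(R-3.54)\ge0.39\alpha+\frac{1.54}\alpha-1.53
\ge2\sqrt{0.6006}-1.53>0 .
\]
Suppose next that $\lambda<1.48$, and put $z=(\alpha-1)\lambda$. From
$c\ge\Gamma$ and (\ref{eq:gamma}) we get $R\ge\alpha\lambda=z+\lambda$. By
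(\ref{eq:lambda}) and the inequality $u\coth u\le1+u^2/3$,
\[
\frac z\lambda=\alpha-1=\frac z2+\frac z2\coth\frac z2-1
\le\frac z2+\frac{z^2}{12}.
\]
Thus $R\ge\lambda+12/\lambda-6\ge1.48+12/1.48-6>3.54$.

For the second claim, write
\[
\Gamma(\alpha)^{1/(\alpha-1)}=\min_{\ell>0}\frac1\ell
\Bigl(\frac1\ell\int_0^\ell e^{(\alpha-1)u}\,du\Bigr)^{1/(\alpha-1)} .
\]
This is nondecreasing in $\alpha$ by the power mean inequality, so it suffices
to check $\alpha=2.5$. There $\lambda>1.48$, because $2.22<2.5(1-e^{-2.22})$.
Hence $\Gamma(2.5)>(e^{1.48}/1.48)^{1.5}/2.5>2.04$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Put $\mu=g+L/\tau=cg/(c-1)$, so that $\mu\tau=cL$. Every active period of SLE
lasts at least $\tau$, so its static and wake-up energy together are at most
$\mu|A|$. Lemmas~\ref{lem:dynamic} and~\ref{lem:active} give
\[
E_a\le\int_{O\cap U}\Bigl[\Bigl(\frac\mu\theta+\theta^{\alpha-1}\Bigr)x
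+\Gamma\bar P(y)\Bigr]dt
+\int_{O\setminus U}\bigl[\mu+\theta^{\alpha-1}x\bigr]dt+cLN_o .
\]
Since $E_o=\int_OP(x+y)\,dt+LN_o$, it remains to bound each integrand by
$cP(x+y)$.

\medskip\noindent
\textbf{Case 1: $t\in O\cap U$.}
Let $z=(\alpha-1)\lambda$. As $c>2$, we have $\mu\le c(\alpha-1)$. By
(\ref{eq:lambda}) and (\ref{eq:gamma}),
\[
\frac\mu\theta+\theta^{\alpha-1}\le cz+\lambda^{1-\alpha}
=c\alpha(1-e^{-z})+\Gamma\alpha e^{-z}\le c\alpha .
\]
The integrand is thus at most $c(\alpha x+\bar P(y))$, and (\ref{eq:envelope})
applies.

\medskip\noindent
\textbf{Case 2: $t\in O\setminus U$.}
Here $y=0$. By Lemma~\ref{lem:numbers} and the weighted AM--GM inequality,
\[
\theta^{\alpha-1}x\le c\alpha\nu^{\alpha-1}x
\le c\bigl(x^\alpha+(\alpha-1)\nu^\alpha\bigr)=cx^\alpha+cg-\mu .
\]
The integrand is thus at most $cP(x)$.

\medskip
Hence $E_a\le cE_o$. By Lemma~\ref{lem:numbers}, $c=\Gamma$ for $\alpha\ge2.5$.
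\qed
\end{proof}

\section{Lower Bounds}

\subsection{The bound $\Gamma(\alpha)$}

We construct a random input with finitely many outcomes, and at first count
only the energy $\int s^\alpha$. Let $m\ge1$ be an integer and let $\rho>1$
satisfy
\begin{equation}\label{eq:critical}
(m+1)(1-\rho^{-1})=(1-\rho^{-\alpha})\sum_{l=0}^m\rho^{-l(\alpha-1)} .
\end{equation}
Denote the common value by $1/\kappa$, and put $u_i=\rho^i$ and
$M=\rho^{m(\alpha-1)}$.

If $\rho=e^{\ell/m}$ and $m\to\infty$, the two sides of (\ref{eq:critical})
tend to $\ell$ and $\alpha(1-e^{-(\alpha-1)\ell})/(\alpha-1)$. The difference
of these limits changes sign at $\ell=\lambda$. So for large $m$ there are
solutions with $m\ln\rho\to\lambda$, and for these solutions
\begin{equation}\label{eq:limit}
\kappa^{\alpha-1}M/\alpha\longrightarrow\Gamma .
\end{equation}

Fix $m$, $\rho$ and an integer $N>m$. The input is an initial segment of
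$J_0,\dots,J_N$, and all deadlines equal $1$. For $i\ge0$, \emph{machine $i$}
is an auxiliary machine that runs all released jobs in order of release at
speed $u_i$, and idles only when it has no work. Let $f_{k,i}$ be the time at
which it completes $J_k$. This time is known when $J_k$ is released, and it is
strictly decreasing in $i$. We start with $r_0=0$ and $w_0=1$, and maintain
$f_{k,k}=1$.

The input is driven by an integer \emph{level} $q(t)$, which is set to $k+m$
when $J_k$ is released. Suppose that $J_k$ is the latest job, that $k<N$, and
that the level is $i>k$. At time $f_{k,i}$ we toss a coin. Either the level
drops to $i-1$, or we release $J_{k+1}$ with volume
\[
w_{k+1}=u_{k+1}(1-f_{k,k+1})>0 .
\]
In the second case $r_{k+1}\le f_{k,k+1}$, so $f_{k+1,k+1}=1$. The coin is
biased so that the expected new value of $u_q^{\alpha-1}$ is $u_i^{\alpha-1}$.
This is possible because $i-1<i<k+1+m$. If the level reaches $k$, it stays
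there and the input ends. After the release of $J_N$ no coins are tossed, and
the level drops from $i$ to $i-1$ at time $f_{N,i}$, for $i=N+m,\dots,N+1$.

Set $w_k=0$ if $k<0$ or $J_k$ is not released, and let
\[
H_N=\Ex\sum_{k=0}^Nu_k^{\alpha-1}w_k .
\]
The distribution of $w_k$ is the same for all $N\ge k$. In this subsection,
time integrals are over $[0,1)$.

\begin{lemma}\label{lem:offline}
The speed $s_o$ of the YDS schedule satisfies
$\Ex\int s_o^\alpha\le\alpha H_N$.
\end{lemma}

\begin{proof}
With a common deadline, YDS \cite{yao} repeatedly takes a densest final segment
of the remaining time and runs the jobs released in it at constant speed. The
successive speeds are nonincreasing. So for $v>0$ the set $\{s_o>v\}$ is an
interval $[a,1)$, possibly empty, in which exactly the jobs with $r_k\ge a$ are
run. The jobs with $u_k\le v$ are together feasible at speed $v$, because
$f_{k,k}=1$. Hence
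\[
\int(s_o-v)_+\,dt=\sum_{r_k\ge a}w_k-v(1-a)\le\sum_{u_k>v}w_k .
\]
Multiply by $\alpha(\alpha-1)v^{\alpha-2}$, integrate over $v>0$ and take
expectations. \qed
\end{proof}

\begin{lemma}\label{lem:level}
For $i\ge0$ and $t<1$, we have $q(t)\ge i$ if and only if machine $i$ is
running one of $J_{i-m},\dots,J_i$ at time $t$. Consequently,
\[
|\{t<1:q(t)\ge i\}|=\frac1{u_i}\sum_{k=i-m}^iw_k .
\]
\end{lemma}

\begin{proof}
Let $J_k$ be the latest job at time $t$. If $k<i-m$, both conditions fail.
Otherwise, machine $i$ has finished all jobs before $J_{i-m}$, because
$r_{l+1}\ge f_{l,l+m}\ge f_{l,i}$ for $0\le l<i-m$. If $i-m\le k\le i$, both
conditions then say that $t<f_{k,i}$. If $k>i$, both hold, because $q(t)\ge k$
and $f_{i,i}=1$. The formula follows since $f_{k,i}\le1$ for $k\le i$. \qed
\end{proof}

Let $Z(t)=u_{q(t)}$ as long as $J_N$ has not been released, and let
$Z(t)=u_{N+m}$ from its release on. Put $X=Z^{\alpha-1}$. The time of each toss
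is determined by the earlier tosses, and $X$ changes only at tosses, by amounts
of conditional mean zero. So $X$ is a martingale, with $X(0)=M$ and
$X(r_k)=Mu_k^{\alpha-1}$. Consider any schedule that completes the jobs and
whose speed $s(t)$ depends only on the tosses up to time $t$. Then
\begin{equation}\label{eq:martingale}
\Ex\int Xs\,dt=\Ex\Bigl[X(1)\sum_kw_k\Bigr]=\Ex\sum_kX(r_k)w_k=MH_N ,
\end{equation}
where the sums run over the released jobs.

\begin{lemma}\label{lem:moment}
As $N\to\infty$ with $m$ and $\rho$ fixed, we have $H_N\to\infty$ and
\[
\Ex\int Z^\alpha\,dt\le MH_N/\kappa+O(1).
\]
\end{lemma}

\begin{proof}
Consider the schedule that, for each $0\le i\le q(t)$, gives speed $u_i/(m+1)$
to the job running on machine $i$. By Lemma~\ref{lem:level}, $J_k$ receives
work $w_k/(m+1)$ from each of $i=k,\dots,k+m$. So this schedule completes all
jobs. Its speed is $\kappa(u_q-1/\rho)$, and (\ref{eq:martingale}) gives
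\begin{equation}\label{eq:first}
\Ex\int Xu_q\,dt=MH_N/\kappa+M/\rho .
\end{equation}
On the other hand,
$u_q^\alpha=\rho^{-\alpha}+(1-\rho^{-\alpha})\sum_{i=0}^qu_i^\alpha$. By
Lemma~\ref{lem:level} and (\ref{eq:critical}),
\begin{equation}\label{eq:second}
\Ex\int u_q^\alpha\,dt
=\rho^{-\alpha}+(1-\rho^{-\alpha})\,\Ex\sum_kw_k\sum_{i=k}^{k+m}u_i^{\alpha-1}
=\rho^{-\alpha}+MH_N/\kappa .
\end{equation}
Subtracting (\ref{eq:second}) from (\ref{eq:first}), we obtain
\begin{equation}\label{eq:delta}
\Ex\int(X-u_q^{\alpha-1})u_q\,dt=\Delta,\qquad
\text{where }\Delta=M/\rho-\rho^{-\alpha}>0 .
\end{equation}
The constant $\Delta$ does not depend on $N$, and both claims follow from this.

First, $u_q\le Z\le\rho^mu_q$ at all times. By the convexity of
$\xi\mapsto\xi^{\alpha/(\alpha-1)}$,
\[
Z^\alpha-u_q^\alpha\le\frac\alpha{\alpha-1}Z(X-u_q^{\alpha-1})
\le\frac{\alpha\rho^m}{\alpha-1}(X-u_q^{\alpha-1})u_q .
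\]
With (\ref{eq:second}) and (\ref{eq:delta}), this gives the bound on
$\Ex\int Z^\alpha$.

Second, the integrand in (\ref{eq:delta}) vanishes until $J_N$ is released, and
is at most $u_{N+m}^\alpha$ afterwards. From that release on we have $q\ge N$.
So Lemma~\ref{lem:level} gives
\[
\Delta\le\frac{u_{N+m}^\alpha}{u_N}\,\Ex\sum_{k=N-m}^Nw_k
\le\rho^{m\alpha}M\,(H_N-H_{N-m-1}).
\]
This holds for every $N>m$, so $H_N\to\infty$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $s$ be the speed of a deterministic online algorithm. By convexity,
$s^\alpha\ge\alpha\kappa^{\alpha-1}Xs-(\alpha-1)\kappa^\alpha Z^\alpha$. With
(\ref{eq:martingale}) and Lemma~\ref{lem:moment}, this gives
\[
\Ex\int s^\alpha\,dt\ge\kappa^{\alpha-1}MH_N-O(1),
\]
where the error term does not depend on the algorithm. Conditioning on the
random bits extends the bound to randomized algorithms.

Now multiply all volumes by a factor $V$, which multiplies both this bound and
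that of Lemma~\ref{lem:offline} by $V^\alpha$. An offline schedule can stay
active during $[0,1)$ at an additional cost of $g+L$. So every competitive
ratio is at least
\[
\frac{V^\alpha\bigl(\kappa^{\alpha-1}MH_N-O(1)\bigr)}{V^\alpha\alpha H_N+g+L}.
\]
Let $V\to\infty$, then $N\to\infty$, and then $m\to\infty$. By
Lemma~\ref{lem:moment} and (\ref{eq:limit}), the limit is $\Gamma$. \qed
\end{proof}

\subsection{The ratio $2$ is not attainable}

\begin{proof}[of Theorem~\ref{thm:main}(c)]
We keep the normalization $g=\alpha-1$. Suppose that a deterministic algorithm
is $(2+\varepsilon)$-competitive, with $\varepsilon\ge0$. Put
\[
k=3^{1/(\alpha-1)},\qquad K=24^{1/(\alpha-1)},\qquad C=g(k+2K)+1 .
\]
For large $w$, let $T_1=kw$, $T_2=T_1+2Kw$ and $\eta=1/w$. The $O$-notation
refers to $w\to\infty$.

Input $i\in\{1,2\}$ contains a large job with volume $w$ and window $[0,T_2)$.
In addition, whenever a sleep period of the algorithm reaches length $\eta$ at
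a time $t<T_i$, we release a \emph{probe} with volume $\eta^2$ and window
$[t,t+\eta)$. These windows are disjoint, and each contains a wake-up. In the
offline schedules below, the large job runs at speed at most $1$ and each probe
runs at speed $\eta$. The probes therefore add $O(1)$ to $\int s^\alpha$.

Staying active throughout shows that $E_o\le Cw+O(1)$ on both inputs. So the
algorithm wakes up $O(w)$ times. Each sleep period overlaps $[0,T_i)$ in length
at most $2\eta$, so the algorithm sleeps for a total time $O(1)$ before $T_i$.

The two runs agree before $T_1$. Suppose that in $[0,T_1)$ the algorithm wakes
up $n_1$ times and does work $w'$ on the large job. Put
$D=\int_0^{T_1}s^\alpha\,dt$ and $\delta=Ln_1-gT_1$.

\medskip\noindent
\textbf{Input 1.}
Since $P(s)\ge\alpha s$,
\[
E_a\ge gT_1+Ln_1+D+\alpha(w-w')-O(1).
\]
An offline schedule can stay active until $T_1+\eta$ and run the large job at
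speed $1/k$. Hence $E_o\le gT_1+w/3+O(1)$, and
\begin{equation}\label{eq:in1}
E_a-2E_o\ge\delta+D+\alpha(w-w')-2w/3-O(1).
\end{equation}

\medskip\noindent
\textbf{Input 2.}
If the algorithm wakes up $n_2$ times in $[T_1,T_2)$, then
\[
E_a\ge gT_1+Ln_1+D+2gKw+Ln_2-O(1).
\]
In $[0,T_1)$, an offline schedule can either stay active or wake up for each
probe. It can then stay active in the half of $[T_1,T_2)$ that has more probes,
run the large job there at speed $1/K$, and wake up for each probe of the other
half. Hence
\[
E_o\le\min\{gT_1,Ln_1\}+gKw+Ln_2/2+w/24+O(1),
\]
and so
\begin{equation}\label{eq:in2}
E_a-2E_o\ge|\delta|+D-w/12-O(1).
\end{equation}

By convexity,
\[
3D\ge3(w')^\alpha T_1^{1-\alpha}=w(w'/w)^\alpha\ge w-\alpha(w-w').
\]
Adding (\ref{eq:in1}) to twice (\ref{eq:in2}) therefore gives
$3\varepsilon Cw\ge w/6-O(1)$. Thus $\varepsilon\ge1/(18C)$, a positive number
that depends only on $\alpha$. \qed
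\end{proof}

\section{Conclusion}

For $\alpha\ge2.5$, which includes the cube-root rule, the optimal competitive
ratio of speed scaling with a sleep state on one processor of unbounded speed
is $\Gamma(\alpha)$, and randomization does not improve it. For smaller
$\alpha$ the same holds whenever $\Gamma(\alpha)\ge2.03$. In all remaining
cases the best deterministic ratio lies in $(2,2.03]$. We have not determined
its exact value in those cases, nor how far randomization can lower it.

\end{document}
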